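\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\sv}{\varsigma}
\newcommand{\eps}{\varepsilon}

\title{Block-wise TR1 Jacobian Updates in Adjoint-based SQP:\\ Convergence without Linearly Independent Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjoint-based sequential quadratic programming (SQP) lowers the cost of nonlinear optimal control by replacing the Jacobians of the dynamics with block-wise two-sided rank-one (TR1) approximations. Its existing analysis assumes that the iterates converge, that no update is skipped and that the steps are uniformly linearly independent. This paper shows that, along arbitrary steps and with skipping allowed, the total variation of the TR1 matrices is bounded by a constant times the initial error plus the path length. Old secant conditions are retained with a constant that does not depend on their age. It follows that the method is locally convergent and that its matrices have a limit, whose possible errors we characterize. Without any independence assumption, the Gauss--Newton rate is attained if skipping eventually stops, or if skipping is replaced by a projection that needs no further derivatives. In the former case, a run with a positive linear rate agrees with the exact-Jacobian iteration up to second-order terms. Analytical case studies show in which respects the results are sharp.
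\end{abstract}

\noindent\textbf{AMS classification:} 49M37; 90C53; 90C55; 65K05

\section{Introduction}

A nonlinear model predictive controller has one sampling period in which to compute its next input. Given a state estimate $\bar x_0$, it approximately solves an optimal control problem
\begin{equation}\label{eq:ocp}
\min_{x(\cdot),u(\cdot)}\int_0^{T_f}\varphi(x,u)\,\mathrm{d}t
\quad\text{s.t.}\quad x(0)=\bar x_0,\quad f(\dot x,x,u)=0,\quad p(x,u)\le 0,
\end{equation}
where we take the path constraints to be affine. Direct methods such as multiple shooting~\cite{BP} turn \eqref{eq:ocp} into a nonlinear program (NLP), to which sequential quadratic programming (SQP) is applied. Differentiating the discretized dynamics is often the most expensive part of an iteration.

Quasi-Newton updates avoid this expense. The two-sided rank-one (TR1) formula of Griewank and Walther~\cite{GW} corrects a Jacobian approximation from one function difference and one adjoint derivative. Diehl, Walther, Bock and Kostina~\cite{DWBK} analyzed it in an SQP method for inequality constrained problems. Hespanhol and Quirynen~\cite{HQ} applied it to each shooting interval separately, as partitioned methods do for Hessians~\cite{GT}, which preserves the sparsity of the subproblems. Their main result~\cite[Theorem~3.5]{HQ} is that the approximations tend to the exact Jacobian on the null space of the active affine constraints. From it they deduce the Gauss--Newton contraction rate, and superlinear convergence for quasi-Newton Hessians.

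Both analyses follow the treatment of the symmetric rank-one (SR1) update by Conn, Gould and Toint~\cite{CGT}; see~\cite{Arg} for a subspace version. That argument bounds the error in an old secant condition by a quantity that is exponential in its age. It therefore needs the steps in every window of fixed length to be uniformly linearly independent. Convergence of the iterates and the absence of skipped updates are assumed as well. Independence cannot be enforced by the user, and it fails consistently in experiments with Broyden's method~\cite{Man}.

Results without independence are known for other methods. The BFGS and DFP matrices converge under standard local assumptions~\cite{GP}. For unconstrained SR1 in dimension $n$, Khalfan, Byrd and Schnabel~\cite{KBS} prove $(n+1)$-step superlinear convergence, assuming bounded and positive definite matrices. Closest to TR1 are the adjoint Broyden methods for square nonlinear systems~\cite{SGW,GSW}, whose analysis rests on a least-change property. In SQP the adjoint direction is the multiplier step, and the TR1 update has no such property: it can enlarge the error even for affine constraints. We know of no earlier convergence theorem for this update that dispenses with independence.

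\subsection{Contributions and outline}

We improve the main theorem of~\cite{HQ} and its consequences as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} assumes only a Lipschitz Jacobian. It bounds the total variation of the matrices and replaces the exponentially growing factor of~\cite[Lemma~3.4]{HQ} by a constant, at the price of measuring distance along the path. The matrices converge along every path of finite length, and the limit error lies in an explicit subspace. The main theorem of~\cite{HQ} is a special case of the resulting bounds (Corollary~\ref{cor:HQ}).
\item Local convergence of the iterates and stability of the active set become conclusions, however many updates are skipped (Theorem~\ref{thm:local}).
\item The Gauss--Newton and superlinear rates hold without independence. If a rank-two projection replaces skipping, they need no assumption on the generated sequence (Theorems~\ref{thm:rate} and~\ref{thm:super}).
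\item If skipping eventually stops and the run has linear rate $\kappa_0>0$, the inexact Jacobians affect the iteration only at second order. Their limit is exact on every mode of the run that decays more slowly than $\kappa_0^{2k}$ (Theorem~\ref{thm:second}). Under mild conditions, such a run \emph{cannot} have uniformly independent steps (Corollary~\ref{cor:fail}).
\end{enumerate}
The main tool is a weighted sum of the singular values of the Jacobian error, in which the smallest singular values carry the largest weights.

Section~\ref{sec:method} describes the method and Section~\ref{sec:conv} contains the analysis. Section~\ref{sec:coll} transfers the results to lifted collocation, Section~\ref{sec:cases} examines their sharpness, and Section~\ref{sec:concl} lists what remains open.

\section{Block-wise TR1 based Sequential Quadratic Programming}\label{sec:method}

Let $w_i=(x_i,u_i)\in\R^{n_x+n_u}$ for $i<N$, and $w_N=x_N$. Multiple shooting leads to the NLP
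\begin{equation}\label{eq:nlp}
\min_w\ \sum_{i=0}^N\varphi_i(w_i)\quad\text{s.t.}\quad
F_i(w_i)=x_{i+1}\ \ (i<N),\qquad x_0=\bar x_0,\qquad P_iw_i\le p_i\ \ (i\le N).
\end{equation}
We write the objective as $\varphi(w)$ and the dynamics as $F(w)=Ew$, and put $z=(w,\lambda)$ and $\LL(z)=\varphi(w)+\lambda^\top(F(w)-Ew)$. Unmarked norms are Euclidean or spectral. For a vector $v$ we write $\hat v=v/\|v\|$. A zero vector or number divided by zero is read as zero.

\subsection{SQP algorithm with inexact Jacobians}

Let $A^k\approx F'(w^k)$ consist of blocks $A_i^k\approx F_i'(w_i^k)$, and let $H^k$ be a symmetric Hessian approximation. Iteration $k$ solves the quadratic program (QP)
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_s\quad&\tfrac12s^\top H^ks+\big(\nabla\varphi(w^k)+(F'(w^k)-A^k)^\top\lambda^k\big)^\top s\\
\text{s.t.}\quad&F(w^k)+A^ks=E(w^k+s),\qquad w^k+s\text{ satisfies the affine constraints of \eqref{eq:nlp}}.
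\end{aligned}
\end{equation}
Its solution $s^k$ gives $w^{k+1}=w^k+s^k$, and $\lambda^{k+1}$ is the multiplier of the linearized dynamics. We put $\sigma^k=\lambda^{k+1}-\lambda^k$ and $\Delta z^k=(s^k,\sigma^k)$.

\subsection{Dynamic block-wise TR1 Jacobian updates}\label{sec:upd}

Block $i$ is updated from the data
\[
y_i^k=F_i(w_i^{k+1})-F_i(w_i^k),\qquad \gamma_i^k=F_i'(w_i^{k+1})^\top\sigma_i^k .
\]
Omitting both indices, define the residuals $\rho=y-As$ and $\tau=\gamma-A^\top\sigma$. The TR1 update is
\begin{equation}\label{eq:tr1}
A^+=A+\frac{\rho\tau^\top}{\beta},\qquad \beta=\tau^\top s\ \text{ (forward)}\quad\text{or}\quad\beta=\sigma^\top\rho\ \text{ (adjoint)}.
\end{equation}
Either denominator may be chosen, for each block at each iteration. For a fixed $c\in(0,1)$, the skipping tests of~\cite{HQ} are
\begin{equation}\label{eq:tests}
|\tau^\top s|\ge c\,\|\sigma\|\,\|\rho\|,\qquad |\sigma^\top\rho|\ge c\,\|s\|\,\|\tau\|.
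\end{equation}
The update is \emph{accepted}, and \eqref{eq:tr1} is applied, if both tests hold and the denominators are nonzero. The case $\rho=0$, $\tau=0$ also counts as accepted, with $A^+=A$. In~\cite{HQ} each test is introduced for one of the two formulas, but the proof of Lemma~3.4 there uses them together. Section~\ref{sec:example} shows that neither can be omitted from our results.

We consider two ways to treat an update that is not accepted. The \emph{skipping variant} sets $A^+=A$, as in~\cite{HQ}. The \emph{projection variant} sets
\begin{equation}\label{eq:proj}
A^+=A+\bar\rho\hat s^\top+\hat\sigma\bar\tau^\top-\tfrac12\big(\hat\sigma^\top\bar\rho+\bar\tau^\top\hat s\big)\hat\sigma\hat s^\top,
\qquad \bar\rho=\frac{\rho}{\|s\|},\quad\bar\tau=\frac{\tau}{\|\sigma\|}.
\end{equation}
This correction has rank at most two and uses no new evaluations. It is a rectangular form of the Powell symmetric Broyden (PSB) update. Least-change corrections of this kind are well known~\cite{DS,Hab}.

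For the Hessian we allow two choices.
\begin{itemize}
\item[(H1)] $H^k=H(z^k)$ with $H$ locally Lipschitz. Examples are the Gauss--Newton Hessian and the exact Hessian.
\item[(H2)] $H^k$ is block diagonal, and each block is updated by the rules above with $s=\sigma=s_i^k$ and
$y=\gamma=\nabla_{w_i}\LL(w^{k+1},\lambda^{k+1})-\nabla_{w_i}\LL(w^k,\lambda^{k+1})$.
Then \eqref{eq:tr1} is SR1, \eqref{eq:tests} is its usual test, and \eqref{eq:proj} is PSB.
\end{itemize}

\section{Convergence Results for the Block-wise TR1-based SQP Method}\label{sec:conv}

For comparison, we list the hypotheses of~\cite[Assumption~3.3]{HQ} under their original labels.
\begin{itemize}
\item[(AS1)] $\LL$ is of class $C^2$.
\item[(AS2)] Each $F_i'$ is Lipschitz with constant $L$.
\item[(AS3)] All updates are accepted. (We will only need this from some iteration on.)
\item[(AS4)] $z^k\to z^*$.
\item[(AS5)] For large $k$, the QP solution has the active set of $w^*$.
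\item[(AS6)] For $i<N$, let the $q_i$ orthonormal columns of $Z_i$ span the null space of the active affine constraints at stage $i$. Every sufficiently late window of some fixed length contains $q_i$ steps $s_i^j\in\operatorname{range}Z_i$ whose normalizations form a matrix with smallest singular value at least a fixed $c_4>0$.
\end{itemize}
We assume (AS2) throughout. Conditions (AS3)--(AS6) are in force only where they are named.

\subsection{Convergence of the block-wise TR1 Jacobian updates}\label{sec:mat}

In this subsection we fix a block and drop its index. The points $w^k$ and directions $\sigma^k$ are arbitrary and need not come from \eqref{eq:qp}. With $J^k=F'(w^k)$ and $\eps_k=L\|s^k\|$, condition (AS2) gives
\begin{equation}\label{eq:data}
\|J^{k+1}-J^k\|\le\eps_k,\qquad\|y^k-J^ks^k\|\le\eps_k\|s^k\|,\qquad\|\gamma^k-(J^k)^\top\sigma^k\|\le\eps_k\|\sigma^k\|.
\end{equation}
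We use nothing else about the data. Let $\nu$ be the smaller dimension of the block, so $\nu=n_x$ for \eqref{eq:nlp}. Define
\[
D^k=J^k-A^k,\quad
r_k=\max\Big\{\frac{\|\rho^k\|}{\|s^k\|},\frac{\|\tau^k\|}{\|\sigma^k\|}\Big\},\quad
\ell_{k,l}=\sum_{j=k}^{l-1}\eps_j,\quad b=\frac{17}{c^2},\quad\Gamma=b^{2\nu+1}.
\]
Singular values are denoted by $\sv_1\ge\dots\ge\sv_\nu$, and $\sv_{\nu+1}=0$. Recall that $\sv_j(D)$ is the distance from $D$ to the matrices of rank less than $j$. In particular it is $1$-Lipschitz in $D$.

For affine $F$, the update \eqref{eq:tr1} acts on $D^k$ as Wedderburn's rank reduction~\cite{CFG}. Part~(b) of the first lemma is a stable form of this fact: singular values well below the residual move up by one position, up to a constant factor.

\begin{lemma}\label{lem:step}
Let update $k$ be accepted. Write $D=D^k$, $D^+=D^{k+1}$, $r=r_k$, $\eps=\eps_k$, $\sv_j=\sv_j(D)$ and $\sv_j^+=\sv_j(D^+)$. For $1\le j\le\nu$ and every unit vector $v$:
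\begin{itemize}
\item[(a)] $\|A^{k+1}-A^k\|\le r/c$, and hence $\sv_j^+\le\sv_j+r/c+\eps$;
\item[(b)] if $r>0$ and $\sv_{j+1}+\eps\le cr/4$, then $\sv_j^+\le7c^{-2}(\sv_{j+1}+\eps)$;
\item[(c)] $\|D^+v\|\le2c^{-2}(\|Dv\|+\eps)$;
\item[(d)] $\|D^+\hat s^k\|\le4c^{-2}\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
If $r=0$, the matrix is unchanged and the claims follow from \eqref{eq:data}. Let $r>0$. Scaling $(s,y)$ or $(\sigma,\gamma)$ changes neither the update nor the tests, so we take $\|s\|=\|\sigma\|=1$. Then
\[
\|\rho-Ds\|\le\eps,\qquad\|\tau-D^\top\sigma\|\le\eps,\qquad\|D^+-(D-U)\|\le\eps,\quad\text{where }U=\rho\tau^\top/\beta .
\]
The tests imply $\|\tau\|\ge c\|\rho\|$ and $\|\rho\|\ge c\|\tau\|$. Thus both denominators have modulus at least $c^2r$, and one of them has modulus at least $cr$.

(a) The first test gives $\|U\|\le\|\tau\|/c$ for the forward formula. The second gives $\|U\|\le\|\rho\|/c$ for the adjoint formula.

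(b) Put $\eta=\sv_{j+1}+\eps$, and choose $\tilde D$ of rank at most $j$ with $\|D-\tilde D\|=\sv_{j+1}$. The vectors $\tilde\rho=\tilde Ds$ and $\tilde\tau=\tilde D^\top\sigma$ are within $\eta$ of $\rho$ and $\tau$. The number $\tilde\beta=\sigma^\top\tilde Ds$ is within $\eta$ of both denominators. Hence $|\tilde\beta|\ge3cr/4$ and $|\beta|\ge cr/2$. For $\tilde U=\tilde\rho\tilde\tau^\top/\tilde\beta$ we obtain
\[
\|U-\tilde U\|\le\frac{2r\eta+\eta^2}{|\tilde\beta|}+\frac{r^2\eta}{|\beta\tilde\beta|}\le\frac{3\eta}{c}+\frac{8\eta}{3c^2}\le\frac{6\eta}{c^2}.
\]
The matrix $\tilde D-\tilde U$ annihilates $\ker\tilde D$ and also $s\notin\ker\tilde D$, so its rank is less than $j$. Its distance from $D^+$ is at most $\eta+6\eta/c^2\le7\eta/c^2$.

(c) Since $|\tau^\top v|\le\|Dv\|+\eps$ and $\|\rho\|/|\beta|\le c^{-2}$, we have $\|D^+v\|\le(1+c^{-2})(\|Dv\|+\eps)$.

(d) The two denominators differ by at most $2\eps$. Therefore $y-A^{k+1}s=\rho(\beta-\tau^\top s)/\beta$ has norm at most $2\eps/c^2$. Moreover $\|J^{k+1}s-y\|\le2\eps$.
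\end{proof}

To turn this shift into a decrease, we introduce the potentials
\[
\Phi_m(D)=\sum_{j=m+1}^{\nu}b^{\,j-1}\sv_j(D),\qquad m=0,\dots,\nu .
\]
Because $b-1\ge16/c^2$, the total weight $\bar b=\sum_{j=1}^\nu b^{j-1}$ satisfies $1\le\bar b\le c^2b^\nu/16$. Each $\Phi_m$ is $\bar b$-Lipschitz. Also $\Phi_\nu=0$ and $\|D\|\le\Phi_0(D)\le b^\nu\|D\|$.

\begin{lemma}\label{lem:pot}
Let update $k$ be accepted and let $0\le m\le\nu$. At least one of the following holds:
\begin{align}
\Phi_m(D^{k+1})+\tfrac{c}{16}r_k&\le\Phi_m(D^k)+b^\nu\eps_k,\label{eq:pot1}\\
m\ge1\quad\text{and}\quad\Phi_{m-1}(D^{k+1})&\le\Phi_m(D^k)+b^\nu\eps_k.\label{eq:pot2}
\end{align}
\end{lemma}

\begin{proof}
We keep the notation of Lemma~\ref{lem:step}. If $r\le8\eps/c$, part~(a) gives
\[
\Phi_m(D^+)-\Phi_m(D)+\tfrac c{16}r\le\bar b\,(r/c+\eps)+\tfrac12\eps\le10\bar b\,\eps/c^2\le b^\nu\eps .
\]
Now let $\eps<cr/8$. Then $\sv_1\ge r-\eps>cr/8$, so there is a largest index $p$ with $\sv_p>cr/8$. Part~(b) applies to every $j\ge p$ and yields
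\begin{equation}\label{eq:shift}
b^{j-1}\sv_j^+\le b^j\sv_{j+1}+7c^{-2}b^{j-1}\eps,\qquad p\le j\le\nu .
\end{equation}
If $p\le m$, summing \eqref{eq:shift} over $j=m,\dots,\nu$ gives \eqref{eq:pot2}. If $p>m$, we use part~(a) for $m<j<p$ and \eqref{eq:shift} for $j\ge p$. The value $\sv_p$ appears in none of these upper bounds, so
\[
\Phi_m(D^+)\le\Phi_m(D)-b^{p-1}\Big(\sv_p-\frac{r}{c(b-1)}\Big)+b^\nu\eps .
\]
The bracket is at least $cr/8-cr/16$, which proves \eqref{eq:pot1}.
\end{proof}

We can now state the main theorem. Its constants do not depend on the iteration, the initial matrix or the horizon $N$.

\begin{theorem}[Bounded variation and uniform heredity]\label{thm:main}
Consider the skipping variant with any data satisfying \eqref{eq:data}, any $A^0$, and any choice of denominators. Let $\II$ be the set of accepted iterations and $\II_{k,l}=\II\cap[k,l)$. The following hold for all $k<l$.
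\begin{itemize}
\item[(a)] The error and the total variation satisfy
\[
\|D^l\|+\sum_{j=k}^{l-1}\|A^{j+1}-A^j\|\ \le\ \|D^l\|+\frac1c\sum_{j\in\II_{k,l}}r_j\ \le\ \Gamma\big(\|D^k\|+\ell_{k,l}\big).
\]
\item[(b)] There is a set $X_k$ of at most $\nu$ iterations, not depending on $l$, such that
\[
\sum_{j\in\II_{k,l}\setminus X_k}r_j\le\frac{16\,b^\nu}{c}\,\ell_{k,l}.
\]
\item[(c)] If $k\in\II$, then $\|D^l\hat s^k\|\le\Gamma\ell_{k,l}$ and $\|(D^l)^\top\hat\sigma^k\|\le\Gamma\ell_{k,l}$.
\item[(d)] If $\ell_{0,\infty}<\infty$, then $A^k$ and $D^k$ have limits $A^\infty$ and $D^\infty$, and (c) holds for $l=\infty$. The rows of $D^\infty$ lie in $\mathcal U$ and its columns lie in $\mathcal V$, where
\begin{align*}
\mathcal U&=\{u:\ \exists C\ \ \forall k\in\II\quad|u^\top\hat s^k|\le C\ell_{k,\infty}\},\\
\mathcal V&=\{v:\ \exists C\ \ \forall k\in\II\quad|v^\top\hat\sigma^k|\le C\ell_{k,\infty}\}.
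\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
At a skipped iteration $j$ we have $\|D^{j+1}-D^j\|\le\eps_j$, so each $\Phi_m$ grows by at most $b^\nu\eps_j$.

(a) The first inequality is Lemma~\ref{lem:step}(a). For $m=0$, inequality \eqref{eq:pot1} holds at every accepted iteration. Summation gives
\[
\Phi_0(D^l)+\frac c{16}\sum_{j\in\II_{k,l}}r_j\le b^\nu(\|D^k\|+\ell_{k,l}),
\]
and it remains to multiply by $16/c^2\le b$.

(b) Start at iteration $k$ with $m=\nu$, where the potential is zero. Whenever \eqref{eq:pot1} fails at an accepted iteration for the current $m$, put that iteration in $X_k$, use \eqref{eq:pot2}, and lower $m$ by one. This happens at most $\nu$ times. The resulting inequalities telescope, and the final potential is nonnegative.

(c) Let $a_j=\|D^j\hat s^k\|$. Lemma~\ref{lem:step}(d) gives $a_{k+1}\le4c^{-2}\eps_k$. For $j>k$, parts (a) and (c) of that lemma give
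\[
a_{j+1}\le
\begin{cases}
a_j+\eps_j,&j\notin\II,\\
a_j+\eps_j+r_j/c,&j\in\II\setminus X_{k+1},\\
2c^{-2}(a_j+\eps_j),&j\in X_{k+1}.
\end{cases}
\]
The last case occurs at most $\nu$ times. By (b),
\[
a_l\le(2c^{-2})^\nu\Big(4c^{-2}\eps_k+(1+16c^{-2}b^\nu)\,\ell_{k+1,l}\Big)\le b^{2\nu+1}\ell_{k,l}.
\]
Transposing $A$ and $J$ and exchanging $(s,y)$ with $(\sigma,\gamma)$ preserves \eqref{eq:tests} and \eqref{eq:data}, and exchanges the two formulas in \eqref{eq:tr1}. This proves the second bound.

(d) The sequence $A^k$ is Cauchy by (a), and $J^k$ is Cauchy by \eqref{eq:data}. Let $l\to\infty$ in (c).
\end{proof}

By (d), a nonzero limit error requires both the accepted primal directions and the accepted adjoint directions to approach hyperplanes as fast as the remaining path length decreases. In particular, $\mathcal V=\{0\}$ gives convergence to the \emph{whole} Jacobian, including the directions that active constraints exclude from the primal steps. Proposition~\ref{prop:sharp} gives a converse to (d).

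\begin{corollary}\label{cor:HQ}
In the setting of Theorem~\ref{thm:main}, let $Z$ have $q$ orthonormal columns. Suppose that $j_1,\dots,j_q\in\II_{k,l}$ and $[\hat s^{j_1}\ \cdots\ \hat s^{j_q}]=ZS$ with $S$ invertible. Then
\[
\|D^lZ\|\le\sqrt q\,\Gamma\,\|S^{-1}\|\,\ell_{k,l}.
\]
If $\ell_{0,\infty}<\infty$, this also holds for $l=\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(c), each column of $D^lZS$ has norm at most $\Gamma\ell_{k,l}$.
\end{proof}

Under (AS3), (AS4) and (AS6), both $l-k$ and $\|S^{-1}\|$ can be kept bounded while $\ell_{k,l}\to0$. This is~\cite[Theorem~3.5]{HQ}. On a path of finite length it is enough that $\|S^{-1}\|\ell_{k,\infty}\to0$ along some sequence of such selections. The selected steps may be arbitrarily far apart, they may become linearly dependent in the limit, and any updates between them may be skipped.

The potential $\Phi_0$ also controls the projection step.

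\begin{lemma}\label{lem:proj}
If \eqref{eq:proj} is applied at iteration $k$ and $\Lambda>\|D^k\|$, then
\[
\Phi_0(D^{k+1})+\frac{\max\{r_k-\eps_k,0\}^2}{2\Lambda}\le\Phi_0(D^k)+b^\nu\eps_k .
\]
Consequently, both variants satisfy
\begin{equation}\label{eq:bd}
\|D^l\|\le b^\nu(\|D^0\|+\ell_{0,l}).
\end{equation}
In the projection variant, $\ell_{0,\infty}<\infty$ implies $\sum_kr_k^2<\infty$.
\end{lemma}

\begin{proof}
Let $D=D^k$ and $D'=(I-\hat\sigma\hat\sigma^\top)D(I-\hat s\hat s^\top)$. Replacing $\bar\rho$ by $D\hat s$ and $\bar\tau$ by $D^\top\hat\sigma$ changes \eqref{eq:proj} by at most $3\eps_k$. Hence $\|D^{k+1}-D'\|\le4\eps_k$. Orthogonal projections do not increase singular values, so
\[
\Phi_0(D)-\Phi_0(D')\ge\sum_j\big(\sv_j(D)-\sv_j(D')\big)\ge\frac{\|D\|_F^2-\|D'\|_F^2}{2\Lambda}\ge\frac{\max\{\|D\hat s\|,\|D^\top\hat\sigma\|\}^2}{2\Lambda}.
\]
The last maximum is at least $r_k-\eps_k$, and $4\bar b\le b^\nu$. This proves the first claim. Summing it together with \eqref{eq:pot1} for $m=0$ gives \eqref{eq:bd}; for the skipping variant this was shown in Theorem~\ref{thm:main}(a). If $\ell_{0,\infty}<\infty$, one $\Lambda$ serves for all $k$, and the same sum shows that $\sum_kr_k^2<\infty$.
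\end{proof}

\subsection{Stability of the active set and local convergence}

We return to the full problem. Fix a Karush--Kuhn--Tucker (KKT) point $z^*$, and put $e^k=z^k-z^*$, $J^*=F'(w^*)$ and $W^*=\nabla^2_{ww}\LL(z^*)$. Let $H^*=H(z^*)$ under (H1) and $H^*=W^*$ under (H2). The equations $P_Aw=p_A$ collect the initial condition and the inequalities active at $w^*$. The rest of Section~\ref{sec:conv} uses the following assumption.

\begin{assumption}\label{as:reg}
The functions $\varphi_i$ and $F_i$ have Lipschitz second derivatives near $w^*$. Strict complementarity holds, the matrix $\left[\begin{smallmatrix}J^*-E\\P_A\end{smallmatrix}\right]$ has full row rank, and $H^*$ is positive definite on its kernel.
\end{assumption}

Let the columns of $Z$ be an orthonormal basis of $\ker P_A$. A QP solution with the active set of $w^*$ satisfies
\begin{equation}\label{eq:newton}
\KK(H^k,A^k)\,\Delta z^k=-\F(z^k),
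\end{equation}
where
\[
\KK(H,A)=\begin{bmatrix}Z^\top H&Z^\top(A-E)^\top\\A-E&0\\P_A&0\end{bmatrix},\qquad
\F(z)=\begin{bmatrix}Z^\top\nabla_w\LL(z)\\F(w)-Ew\\P_Aw-p_A\end{bmatrix}.
\]
The matrix $K=\KK(H^*,J^*)$ is invertible, and $\F'(z^*)=\KK(W^*,J^*)$. Define
\[
M=I-K^{-1}\F'(z^*),\qquad\kappa=\text{spectral radius of }M .
\]
Thus $\kappa$ is the contraction rate of the method with exact Jacobians. It is the Gauss--Newton rate when $H$ is the Gauss--Newton Hessian, and $M=0$ when $H^*=W^*$. If a QP is nonconvex, we adopt the convention of local SQP analysis that a strict local solution with the active set of $w^*$ is selected whenever one exists.

Under (H2), the Hessian blocks satisfy \eqref{eq:data} near $z^*$, with $\nabla^2_{w_iw_i}\LL(z^k)$ in place of $J^k$ and with $\eps_k$ a constant multiple of $\|\Delta z^k\|$. Section~\ref{sec:mat} therefore applies to them too. Let $\bar r_k$ be the maximum of $r_k$, and $\bar\nu$ the sum of $\nu$, over all updated blocks. Under (H1), $\bar\nu=Nn_x$.

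With \eqref{eq:bd} available, the bounded deterioration argument of Broyden, Dennis and Mor\'e~\cite{BDM} applies. The active set is treated as in~\cite{DWBK}.

\begin{theorem}[Local convergence]\label{thm:local}
Let $\kappa<\bar\kappa<1$, and let $\|\cdot\|_\circ$ be a vector norm whose induced norm satisfies $\|M\|_\circ<\bar\kappa$. There is $\delta>0$ with the following property. Suppose that $\|e^0\|$, $\|A^0-J^*\|$ and $\|H^0-H^*\|$ are at most $\delta$. Then, for either variant and any choice of denominators, every QP solution has the active set of $w^*$, and
\begin{equation}\label{eq:contr}
\|e^{k+1}\|_\circ\le\bar\kappa\,\|e^k\|_\circ
\end{equation}
for all $k$. In the skipping variant, $\sum_k\|A^{k+1}-A^k\|<\infty$ and Theorem~\ref{thm:main}(d) applies to every block. In the projection variant, $\sum_k\bar r_k^2<\infty$.
\end{theorem}

\begin{proof}
Suppose that $z^k$, $A^k$ and $H^k$ are within a small distance $\delta_1$ of $z^*$, $J^*$ and $H^*$. The rank and definiteness conditions of Assumption~\ref{as:reg} then hold for $(A^k,H^k)$. System \eqref{eq:newton} has a unique solution, of size $O(\delta_1)$, and the associated multipliers of $P_A$ are within $O(\delta_1)$ of their optimal values. Inactive inequalities remain strict, and the multipliers of active inequalities remain positive. This solution is therefore a strict local solution of \eqref{eq:qp}, and the only solution if the QP is convex. Moreover,
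\[
e^{k+1}=e^k-\KK(H^k,A^k)^{-1}\F(z^k)=Me^k+O(\delta_1\|e^k\|).
\]
Fix $\delta_1$ so small that this implies \eqref{eq:contr}.

If \eqref{eq:contr} holds for all $k<l$, then $\|e^l\|+\sum_{k<l}\|\Delta z^k\|\le C\delta$, with $C$ independent of $l$. Applying \eqref{eq:bd} to each block, and the Lipschitz continuity of $H$ under (H1), gives
\[
\|A^l-J^*\|+\|H^l-H^*\|\le C'\delta ,
\]
with $C'$ independent of $l$. For $\max\{C,C'\}\delta\le\delta_1$ the induction continues. The path thus has finite length, and the last claims follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:proj}.
\end{proof}

\subsection{Local rate of linear convergence for Gauss--Newton based SQP}

As in the Dennis--Mor\'e theory~\cite{DM}, the asymptotic rate depends only on how the approximations act on the steps. We consider two kinds of runs.
\begin{itemize}
\item[(R1)] Either variant, with arbitrary initial point and matrices, where (AS3) holds from some iteration on and (AS4) and (AS5) hold.
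\item[(R2)] The projection variant, started as in Theorem~\ref{thm:local}.
\end{itemize}
Case (R1) is the setting of~\cite{HQ} with (AS6) removed. It assumes no bound on the matrices and no speed of convergence. Case (R2) restricts only the initial data.

\begin{theorem}[Asymptotic rate]\label{thm:rate}
Let $\kappa<1$. In both cases, $\bar r_k\to0$ and $e^{k+1}=Me^k+o(\|e^k\|)$. In particular,
\[
\kappa_0:=\limsup_{k\to\infty}\|e^k\|^{1/k}\le\kappa .
\]
\end{theorem}

\begin{proof}
Take any $\bar\kappa$ and $\|\cdot\|_\circ$ as in Theorem~\ref{thm:local}. For large $k$, equation \eqref{eq:newton} gives
\begin{equation}\label{eq:defect}
d^k:=e^{k+1}-Me^k=-K^{-1}\Big[\F(z^k)-\F'(z^*)e^k+\big(\KK(H^k,A^k)-K\big)\Delta z^k\Big].
\end{equation}
In each block, $\|D^k\hat s^k\|$ and $\|(D^k)^\top\hat\sigma^k\|$ are at most $r_k+\eps_k$. Hence
\begin{equation}\label{eq:dbound}
\|d^k\|\le C\big(\bar r_k+\|e^k\|+\|e^{k+1}\|\big)\big(\|e^k\|+\|e^{k+1}\|\big).
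\end{equation}
So there is $t>0$ such that \eqref{eq:contr} holds whenever $\bar r_k$, $\|e^k\|$ and $\|e^{k+1}\|$ are at most $t$. All claims therefore follow from $\bar r_k\to0$. In case (R2) this is part of Theorem~\ref{thm:local}.

In case (R1), fix a large $k$ and let $\delta_k=\sup_{j\ge k}\|e^j\|\le t$. Let $X$ be the union, over all blocks, of the sets $X_k$ of Theorem~\ref{thm:main}(b). Then $|X|\le\bar\nu$. Take $l\ge k$ outside $X$, and suppose that $\bar r_j\le t$ for all $j\in[k,l)\setminus X$. By \eqref{eq:contr}, the errors $e^k,\dots,e^l$ split into at most $\bar\nu+1$ geometrically decreasing strings. Thus $\sum_{j=k}^l\|\Delta z^j\|\le C_1\delta_k$. Theorem~\ref{thm:main}(b) now gives
\begin{equation}\label{eq:rsmall}
\bar r_l\le C_2\delta_k,
\end{equation}
with $C_1$ and $C_2$ independent of $k$ and $l$. If $k$ is so large that $C_2\delta_k\le t$, induction proves \eqref{eq:rsmall} for every $l\ge k$ outside $X$. Since $X$ is finite and $\delta_k\to0$, we conclude that $\bar r_l\to0$.
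\end{proof}

Uniform heredity gives more than this first-order agreement. We need the following elementary property of $M$.

\begin{lemma}\label{lem:spec}
The nonzero eigenvalues of $M$ are real and semisimple. A corresponding eigenvector $v=(v^w,v^\lambda)$ satisfies $v^w\ne0$ and $(J^*-E)v^w=0$.
\end{lemma}

\begin{proof}
Let the columns of $Y$ be a basis of the kernel in Assumption~\ref{as:reg}, with $Y^\top H^*Y=I$. Put $Q=H^*-W^*$. Solving $KMv=(Z^\top Qv^w,0,0)$ gives $Mv=(YY^\top Qv^w,\,M_2v^w)$ for some matrix $M_2$. This proves the statement on eigenvectors. With the symmetric matrix $T=Y^\top QY$, it also gives
\[
M^{k+2}=\begin{bmatrix}YT\\M_2Y\end{bmatrix}T^k\begin{bmatrix}Y^\top Q&0\end{bmatrix},\qquad k\ge0 .
\]
So $M^2\pi(M)=0$ for the minimal polynomial $\pi$ of $T$, whose roots are real and simple.
\end{proof}

\begin{theorem}[Second-order agreement]\label{thm:second}
Assume (H1), (R1), $\kappa<1$ and $\kappa_0>0$. Let $\Sigma$ be the set of eigenvalues of $M$ of modulus greater than $\kappa_0^2$.
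\begin{itemize}
\item[(a)] We have $e^{k+1}=Me^k+O(\|e^k\|^2)$. Hence $z^{k+1}$ differs by $O(\|e^k\|^2)$ from the point that the exact-Jacobian method would compute from $z^k$.
\item[(b)] There are vectors $v_\mu\in\ker(M-\mu I)$ such that
\[
e^k=\sum_{\mu\in\Sigma}\mu^kv_\mu+O(k\kappa_0^{2k}),\qquad\kappa_0=\max\{|\mu|:v_\mu\ne0\}.
\]
\item[(c)] The limit $A^\infty$ exists, and $(A^\infty-J^*)v_\mu^w=0$ and $(A^\infty-J^*)^\top v_\mu^\lambda=0$ for all $\mu\in\Sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: if $e^k=O(\theta^k)$ with $0<\theta<1$, then $d^k=O(\theta^{2k})$.}
The path has finite length, so $A^\infty$ exists. For large $j$, Theorem~\ref{thm:main}(c) and (AS2) give
\begin{equation}\label{eq:her}
\|(A^l-J^*)s^j\|+\|(A^l-J^*)^\top\sigma^j\|\le C\theta^{2j}\qquad\text{uniformly in }j<l\le\infty .
\end{equation}
Put $\Theta_k=K^{-1}\big(\KK(H^*,A^\infty)-\KK(H^*,A^k)\big)$, so that $\Theta_k\to0$. From \eqref{eq:defect}, \eqref{eq:her} and $H^k-H^*=O(\theta^k)$ we obtain
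\begin{equation}\label{eq:Theta}
d^k=\Theta_k\Delta z^k+O(\theta^{2k}),\qquad\Theta_k\Delta z^j=O(\theta^{2j})\quad(j<k).
\end{equation}
The steps obey $\Delta z^{j+1}=M\Delta z^j+d^{j+1}-d^j$. Let $t^n+\sum_{p<n}a_pt^p$ be the characteristic polynomial of $M$. By the Cayley--Hamilton theorem,
\[
\Delta z^k=-\sum_{p=0}^{n-1}a_p\Delta z^{k-n+p}+O\Big(\max_{k-n\le j\le k}\|d^j\|\Big).
\]
Apply $\Theta_k$ and use \eqref{eq:Theta}. The numbers $\omega_k=\theta^{-2k}\|d^k\|$ satisfy
\[
\omega_k\le C+C\|\Theta_k\|\max_{k-n\le j\le k}\omega_j .
\]
Eventually $C\|\Theta_k\|\le\frac12$, and then $\omega_k\le\max\{2C,\max_{j<k}\omega_j\}$. So $\omega_k$ is bounded.

\emph{Step 2: expansion of the error.}
Choose $\theta>\kappa_0$ with $\theta^2<\kappa_0$ and $\theta^2<|\mu|$ for all $\mu\in\Sigma$. Step~1 applies to this $\theta$. Let $\Pi_\mu$ be the spectral projector of $\mu\in\Sigma$. By Lemma~\ref{lem:spec}, $\Pi_\mu e^{k+1}=\mu\Pi_\mu e^k+\Pi_\mu d^k$. Hence $v_\mu=\lim_k\mu^{-k}\Pi_\mu e^k$ exists, and
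\[
\Pi_\mu e^k-\mu^kv_\mu=-\sum_{j\ge k}\mu^{k-j-1}\Pi_\mu d^j=O(\theta^{2k}).
\]
On the complementary invariant subspace the powers of $M$ are $O(\kappa_0^{2k})$, again by Lemma~\ref{lem:spec}. By variation of constants, that component of $e^k$ is $O(k\theta^{2k})$. Thus
\[
e^k=\sum_{\mu\in\Sigma}\mu^kv_\mu+O(k\theta^{2k}).
\]
The nonzero $v_\mu$ are linearly independent and $\theta^2<\kappa_0$. It follows that $\max\{|\mu|:v_\mu\ne0\}=\kappa_0$, and that $\|e^k\|/\kappa_0^k$ eventually lies between two positive constants. Step~1 and the estimates just made can now be repeated with $\theta=\kappa_0$. This proves (b) and the first claim of (a). The second follows because the exact-Jacobian iteration also maps $e$ to $Me+O(\|e\|^2)$.

\emph{Step 3: the limit matrix.}
By (b) and \eqref{eq:her} with $\theta=\kappa_0$ and $l=\infty$,
\[
\sum_{\mu\in\Sigma}(\mu-1)\mu^k(A^\infty-J^*)v_\mu^w=O(k\kappa_0^{2k}).
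\]
Take $|\Sigma|$ consecutive values of $k$ and invert the resulting Vandermonde system. Each term of the sum is then $O(k\kappa_0^{2k})$. Since $\kappa_0^2<|\mu|<1$, each term vanishes. The same argument applies to $\sigma^k$.
\end{proof}

\begin{corollary}\label{cor:fail}
Under the hypotheses of Theorem~\ref{thm:second}, suppose that $\kappa_0$ and $-\kappa_0$ are not both eigenvalues of $M$, and that $q_i\ge2$ for all $i<N$. Then (AS6) fails.
\end{corollary}

\begin{proof}
The expansion in (b) has a single dominant term $\mu^kv$. By Lemma~\ref{lem:spec}, $v^w\ne0$ and $v^w_N=F_{N-1}'(w^*_{N-1})v^w_{N-1}$. So $v_i^w\ne0$ for some $i<N$. Then $s_i^k=(\mu-1)\mu^k(v_i^w+o(1))$, and the normalized steps of this block converge up to sign.
\end{proof}

For such problems, no run with a positive linear rate satisfies the hypotheses behind the rate statement~\cite[Corollary~3.9]{HQ}. Removing (AS6) is therefore necessary in order to treat linearly convergent runs at all.

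\subsection{Superlinear convergence with exact or quasi-Newton Hessians}

\begin{theorem}\label{thm:super}
Let $H^k$ be the exact Hessian of $\LL$, or let it be generated by (H2). In cases (R1) and (R2), $z^k$ converges q-superlinearly. In case (R1), moreover, $\|e^{k+\bar\nu+1}\|=O(\|e^k\|^2)$.
\end{theorem}

\begin{proof}
Here $M=0$, so the first claim is Theorem~\ref{thm:rate}. For the second we use the notation of its proof. Since \eqref{eq:contr} holds eventually, $\delta_k=O(\|e^k\|)$. Some $l\in\{k,\dots,k+\bar\nu\}$ lies outside $X$. For this $l$, the bounds \eqref{eq:dbound} and \eqref{eq:rsmall} give $\|e^{l+1}\|=\|d^l\|=O(\|e^k\|^2)$. Later errors do not increase in $\|\cdot\|_\circ$.
\end{proof}

\section{Lifted Collocation with Block-TR1 Jacobian Updates}\label{sec:coll}

Direct collocation introduces internal variables $V_i$ and replaces the dynamics by
\[
G_i(w_i,V_i)=0,\qquad x_i+B_iV_i=x_{i+1},
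\]
where $\partial G_i/\partial V_i$ is invertible at the solution. The TR1 update is applied to the Jacobian of $G_i$. Let $C_i^k$ be the part of the approximation that belongs to $V_i$. The lifted method of~\cite[Section~4]{HQ} eliminates the step in $V_i$ from the QP and maintains $(C_i^k)^{-1}$ by the Sherman--Morrison formula. It relies on $C_i^k$ staying invertible, which can now be guaranteed locally.

\begin{corollary}
Theorems~\ref{thm:main}, \ref{thm:local}, \ref{thm:rate} and~\ref{thm:second} hold for the collocation NLP with (H1), with $G_i$ in place of $F_i$ and $\nu=\dim V_i$. For small enough $\delta$ in Theorem~\ref{thm:local}, the inverses $(C_i^k)^{-1}$ exist and are uniformly bounded. The lifted method is then well defined and generates the same iterates.
\end{corollary}

\begin{proof}
Take $(w_i,V_i)$ as the variables of block $i$, set $E=0$, and add the affine continuity equations to $P_Aw=p_A$. The proofs are unchanged. The proof of Theorem~\ref{thm:local} keeps every $C_i^k$ within $O(\delta)$ of a fixed invertible matrix. The elimination is therefore an equivalent way to solve the QP. The Sherman--Morrison denominator equals $\det C_i^{k+1}/\det C_i^k$ and does not vanish. The same quotient is the determinant of the $2\times2$ matrix in the Woodbury formula for \eqref{eq:proj}.
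\end{proof}

\section{Analytical Case Studies}\label{sec:cases}

\subsection{The possible limit errors}

For a single block and a linearly convergent sequence of points, every matrix that Theorem~\ref{thm:main}(d) permits in a run without skipping occurs as a limit error. No better conclusion can thus be drawn from the steps and (AS2) alone.

\begin{proposition}\label{prop:sharp}
Let $t_k=\|w^k-w^*\|>0$ satisfy $\theta_1t_k\le t_{k+1}\le\theta_2t_k$ with $0<\theta_1\le\theta_2<1$, and let the $\sigma^k$ be arbitrary. Suppose that a matrix $G$ satisfies
\[
\|G\hat s^k\|+\|G^\top\hat\sigma^k\|=O\Big(\sum_{j\ge k}\|s^j\|\Big).
\]
Then there is a map $F$ with Lipschitz Jacobian for which, starting from $A^0=0$, every update is accepted and $D^\infty=G$.
\end{proposition}

\begin{proof}
Take $w^*=0$. We have $\sum_{j\ge k}\|s^j\|=O(t_k)$, so $Gw^k=-\sum_{j\ge k}Gs^j=O(t_k^2)$. Put $R_0=0$ and $R_k=\hat\sigma^{k-1}(\hat\sigma^{k-1})^\top G=O(t_k)$. Let $\chi$ be smooth, equal to one near the origin, and supported in the unit ball. With $a=(1-\theta_2)/3$, define
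\[
F(w)=Gw-\sum_{k\ge0}\chi\Big(\frac{w-w^k}{at_k}\Big)\big(Gw^k+R_k(w-w^k)\big).
\]
The supports are disjoint because $(1+a)\theta_2<1-a$, and none contains the origin. The $k$th term is $O(t_k^2)$, its first derivative is $O(t_k)$, and its second derivative is $O(1)$. So the partial sums converge in $C^1$ and have uniformly Lipschitz derivatives. Hence $F'$ is Lipschitz and $F'(0)=G$.

By construction, $F(w^k)=0$ and $F'(w^{k+1})^\top\sigma^k=(G-R_{k+1})^\top\sigma^k=0$. All residuals vanish, so every update is accepted and $A^k=0$ for all $k$.
\end{proof}

\subsection{Dependence on the block size}

The constant $\Gamma$ is exponential in $\nu$. For $c<1/2$, this cannot be avoided.

\begin{proposition}
A constant that depends only on $\nu$ and $c$, and can replace $\Gamma$ in Theorem~\ref{thm:main}(a), is at least $(2c)^{1-\nu}$.
\end{proposition}

\begin{proof}
Let $F(x,T)=Tx$ on $\R^\nu\times\R^{\nu\times\nu}$, with the Frobenius norm on $T$. Then $L=1$. Start at the origin with $A^0=0$, so that $D^0=0$. Steps with $\sigma=0$ leave $A$ unchanged. We use two operations, each of which begins and ends at $x=0$ with an error $[\,\bar D\ \ 0\,]$, where $\bar D$ is symmetric. Let $v$ be a unit vector.

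The first operation adds $\pm vv^\top$ to $T$, with $\sigma=0$. It adds the same matrix to $\bar D$ and has length one. The second moves to $x=-hv$ with $\sigma=0$ and returns with $\sigma=v$. Its length $2h$ can be made arbitrarily small. If $|v^\top\bar Dv|\ge c\|\bar Dv\|>0$, the return step is accepted and subtracts $\bar Dvv^\top\bar D/(v^\top\bar Dv)$ from $\bar D$.

We claim the following. Given a sign and a subspace $\mathcal W\subset\ker\bar D$ of dimension at least $j$, one can add $\pm c^{1-j}uu^\top$ to $\bar D$, for some unit $u\in\mathcal W$, using the first operation $2^{j-1}$ times. This is clear for $j=1$.

To pass to $j+1$, put $g=c^{1-j}$. Add $gu_1u_1^\top$ with $u_1\in\mathcal W$, and then $-gu_2u_2^\top$ with $u_2\in\mathcal W\cap u_1^\perp$. Apply the second operation with $v=u_1\cos\phi+u_2\sin\phi$, where $\cos2\phi=\mp c$. It is accepted, since $\|\bar Dv\|=g$ and $v^\top\bar Dv=\mp cg$. The total change of $\bar D$ is symmetric, is supported on $\operatorname{span}\{u_1,u_2\}$, annihilates $v$, and has trace $\pm g/c$. This proves the claim.

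For $j=\nu$ we obtain an error of norm $c^{1-\nu}$ along a path of length arbitrarily close to $2^{\nu-1}$.
\end{proof}

\subsection{A one-stage control problem and the two skipping tests}\label{sec:example}

Take $N=1$, $\bar x_0=0$, control $(u,u')$ and terminal state $(\xi,\xi')$, with
\[
F_0=\big(\tfrac12u^2,\,0\big),\qquad\varphi=\tfrac12\big(u^2+u'^2+(\xi-\tfrac14)^2\big).
\]
The solution is $w^*=0$, $\lambda^*=(-\frac14,0)$. With the Gauss--Newton Hessian, Assumption~\ref{as:reg} holds and $\kappa=\frac14$. Start with $u^0>0$, all other primal variables zero, and $\lambda^0=\lambda^*$. Use the adjoint formula with $c\le\frac12$.

Suppose that the state columns of the current approximation are zero and that its control columns are $\left[\begin{smallmatrix}u&0\\a&g\end{smallmatrix}\right]$. The QP then gives $u'^+=0$, $\lambda^+=(\xi^+-\frac14,0)$ and
\[
u^+=\frac{u(1+2u^2)}{4(1+u^2)},\qquad\xi^+=-\frac{u^2}{4(1+u^2)},\qquad\xi'^+=a\,\Delta u,\qquad\text{where }\Delta u=u^+-u .
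\]
So $u$ decreases strictly, and $\sigma=(\sigma_1,0)$ with $\sigma_1\ne0$. We have $\rho=(\frac12\Delta u^2,-a\Delta u)$, and the only nonzero entry of $\tau$ is $\sigma_1\Delta u$, in the position of $u$. The second test in \eqref{eq:tests} holds. The adjoint formula produces the control columns $\left[\begin{smallmatrix}u^+&0\\-a&g\end{smallmatrix}\right]$, so the assumed form persists.

\emph{The limit need not be exact.} For $a=0$ the first test holds as well. The run is of type (R1) with $\kappa_0=\frac14$, and Theorem~\ref{thm:second} applies. The entry $g$ never changes, although the direction $u'$ is unconstrained. Hence the conclusion $(A^\infty-J^*)Z=0$ of~\cite{HQ} can fail without (AS6), while the rate is preserved.

\emph{The adjoint formula needs the first test.} Delete $u'$ from the problem, take $a\ne0$, and enforce only the second test. The iterates converge, and (AS6) holds with $q_0=1$. Yet the entry $a$ changes sign at every iteration, so the matrices have no limit.

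\emph{The forward formula needs the second test.} Consider one block with $F(w)=\frac12w_1^2$ on $\R^2$, points $w^k=(\theta^k,0)$ with $\theta=-\frac25$, and $\sigma^k=1$. If $A^k=(\frac3{10}\theta^{k-1},g)$, then
\[
\tau=\big(-\tfrac7{50}\theta^{k-1},\,-g\big),\qquad\rho=3\,\tau^\top s .
\]
The first test holds for $c\le\frac13$, and the forward formula gives $A^{k+1}=(\frac3{10}\theta^k,-2g)$. For $g\ne0$ the matrices are unbounded along a path of finite length.

\section{Conclusions and outlook}\label{sec:concl}

With both skipping tests in place, block-wise TR1 matrices have bounded variation along paths of finite length, and they retain accepted secant information uniformly in time. This gives local convergence of the adjoint-based SQP method and convergence of its matrices without independent steps. It also gives the rate of the exact-Jacobian method, provided that skipping eventually stops or is replaced by projection.

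Three questions remain. If the skipping variant rejects infinitely many updates, we obtain every rate $\bar\kappa>\kappa$ from a correspondingly small neighbourhood, but not $\kappa$ itself. For the projection variant with infinitely many projections, we have proved neither convergence of the matrices nor second-order agreement. Finally, in real-time iterations the NLP changes at every sample and the path has infinite length. Theorem~\ref{thm:main} still limits the Jacobian error to linear growth in the path length, but a closed-loop stability analysis would need a uniform bound.

\end{document}
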